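\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\B}{\mathcal{B}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\pr}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Min}{Min}
\DeclareMathOperator{\Max}{Max}

\begin{document}

\title{Lower bounds on order-preserving reductions\\
from lattice to hypergraph dualization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Defrain and Nourine dualize an antichain of a lattice by enumerating the minimal
transversals of a hypergraph. For a distributive lattice given by an implicational
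base with $n$ elements, premises of size one and independent-width $k$, their
reduction increases the number of sets by a factor of at most $(n+1)^k$. We consider
every reduction that first sends the lattice to a Boolean lattice by an
order-preserving map, which has at most $2^{n^\varepsilon}$ coordinates for a fixed
$\varepsilon>0$ and does not depend on the antichain, and then chooses an arbitrary
hypergraph. We show that in this class a factor $n^{\Omega(k)}$ is unavoidable, for
every $k$ between an absolute constant and $(\log n)^{1/3}$. In particular, no
reduction of this kind from distributive lattices to hypergraphs is polynomial. For
hypergraphs on the original ground set and fixed $k$, we determine the best exponent
up to a factor that tends to two as $k$ grows. No complexity assumption is used.

\medskip\noindent{\bf Keywords:} lattice dualization, minimal transversals,
distributive lattice, independent-width, lower bound.
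\end{abstract}

\section{Introduction}\label{sec:intro}

Given an antichain $\B^+$ of a lattice, the dualization problem asks for the antichain
$\B^-$ of minimal elements that lie below no element of $\B^+$. In Boolean lattices
this is the enumeration of the minimal transversals of a hypergraph, which Fredman and
Khachiyan solved in output quasi-polynomial time~\cite{FK96}. Kobayashi, Kurita and
Wasa recently ruled out output-polynomial time under the Exponential Time
Hypothesis~\cite{KKW26}, and a faster quasi-polynomial duality test has since been
announced~\cite{Pre26}. In lattices given by implicational bases, testing duality is
co{\sf NP}-complete~\cite{BK17}, already for premises of size at most two~\cite{DN20}.
Premises of size one give the distributive lattices. This case is equivalent to
computing the $D$-base of a closure system from its meet-irreducible
elements~\cite{ANV24}, and Elbassioni solved it in output quasi-polynomial
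time~\cite{Elb22}. He did so by generalizing an algorithm for hypergraphs. To our
knowledge, no polynomial reduction to hypergraphs is known, so progress on the Boolean
case does not carry over automatically.

Reductions to the Boolean case were studied by Nourine and Petit~\cite{NP14}, and by
Defrain and Nourine~\cite{DN20}. The latter enumerate the set $Tr(\Hy)$ of minimal
transversals of the {\em complementary hypergraph}
$\Hy=\{X\setminus B\mid B\in\B^+\}$, where $X$ is the ground set, and find $\B^-$
among their closures. To control the number of useless transversals they introduce the
{\em independent-width} of an implicational base. For premises of size one and
independent-width $k$, their argument gives
\[
  |Tr(\Hy)|\leq (|X|+1)^k\cdot|\B^-|.
\]
They also show that $Tr(\Hy)$ may be exponentially larger than $\B^-$; see
also~\cite{DNU19}. Their example has the implications $u_i\to v_i$ and the hyperedges
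$\{u_i,v_i\}$ for $1\leq i\leq k$. It has $2^k$ minimal transversals and a single
solution, $\{v_1,\dots,v_k\}$. Here, however, the loss is due to the choice of the
hypergraph: the hyperedges $\{v_1\},\dots,\{v_k\}$ describe the same instance and have
one minimal transversal. One may therefore hope that a better hypergraph, possibly
with additional vertices, removes the independent-width from the exponent.

We show that this is impossible for order-preserving reductions. An {\em encoding} of
a lattice is an order-preserving map $\psi$ from the lattice to a Boolean lattice
$2^Y$, and its {\em length} is $|Y|$. A hypergraph $\Hy$ on $Y$ {\em simulates} the
dual pair $(\B^+,\B^-)$ through $\psi$ if $\psi$ sends the elements of $\B^-$ to
transversals of $\Hy$, and those of $\B^+$ to non-transversals. The reduction
of~\cite{DN20} uses the identity encoding. Every other implicational base or formal
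context for the same lattice provides an encoding, and so does every convex embedding
in the sense of~\cite{NP14}. Our main result is the following.

\begin{theorem}\label{thm:main}
There are constants $\varepsilon>0$ and $k_0$ with the following property. For all
integers $n,k$ with $k_0\leq k\leq(\log n)^{1/3}$, there is an implicational base with
at most $n$ elements, premises of size one and independent-width at most $k$ such
that, for every encoding $\psi$ of its lattice of length at most $2^{n^\varepsilon}$,
some dual pair with $|\B^+|+|\B^-|\leq n$ satisfies
\[
  |\Hy|+|Tr(\Hy)|\ \geq\ n^{\varepsilon k}\cdot\bigl(|\B^+|+|\B^-|\bigr)
\]
for every hypergraph $\Hy$ that simulates it through $\psi$.
\end{theorem}

In this range of $k$, the exponent achieved by the complementary hypergraph is thus
optimal up to a constant factor among all such reductions. The largest value of $k$
gives the superpolynomial bound $2^{\Omega(\log^{4/3}n)}$.

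The encoding need not be injective or efficiently computable, and the hypergraph may
be chosen with full knowledge of both antichains. Neither restriction on the encoding
can be dropped. If it may depend on the pair, then a single coordinate suffices. If
its length may reach $2^n$, then it can have one coordinate for each closed set $I$,
which records whether $I$ is included in the argument, and $\B^-$ becomes a single
hyperedge.

For hypergraphs on the ground set and fixed $k\geq4$, we obtain dual pairs of linear
size that require $|\Hy|+|Tr(\Hy)|=\Omega(n^{\lfloor k/2\rfloor})$. See
Theorem~\ref{thm:ground}. We also observe that with premises of size two this quantity
can be $2^{\Omega(\sqrt n)}$ in independent-width one. This is why we quote the upper
bound of~\cite{DN20}, which is stated there for all bases, only for premises of size
one.

The earlier lower bounds that we know of concern a prescribed
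hypergraph~\cite{DN20,DNU19}, or the running time of algorithms in Boolean
lattices~\cite{KKW26,Elb26}. Our proofs borrow two ingredients. One is a family of
bipartite digraphs constructed by Anbalagan, Norin, Savani and Vetta~\cite{ANSV13} to
study approximate Nash equilibria. The other is the probabilistic inequality of
Fredman and Khachiyan~\cite{FK96}, which we apply to non-uniform distributions.

Section~\ref{sec:prelim} contains the definitions and the upper bound. In
Section~\ref{sec:graphs} we turn digraphs into dual antichains. We treat the identity
encoding in Section~\ref{sec:ground}, prove Theorem~\ref{thm:main} in
Section~\ref{sec:enc}, and list open problems in Section~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}

Sets and graphs are finite, logarithms are in base two, and $[m]=\{1,\dots,m\}$. We
write $\Min$ and $\Max$ for the inclusion-wise minimal and maximal members of a family
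of sets. We use the Chernoff bound in the following form: a sum of independent $0/1$
variables of total mean $\mu$ is at most $\mu/2$ with probability at most
$\exp(-\mu/8)$.

A {\em hypergraph} on $Y$ is a family $\Hy\subseteq 2^Y$ of {\em hyperedges}. A
{\em transversal} is a subset of $Y$ meeting all of them, and $Tr(\Hy)$ is the family
of minimal transversals. We call $|\Hy|+|Tr(\Hy)|$ the {\em cost} of $\Hy$. It is the
number of sets read or written when $\Hy$ is dualized. For uniform $Z$, the next
argument is that of~\cite{FK96}.

\begin{lemma}\label{lem:fk}
Let $\Hy$ be a hypergraph on $Y$ and $Z$ be a random subset of $Y$, with any
distribution. If $\Pr[T\subseteq Z]\leq\delta$ for all $T\in Tr(\Hy)$ and
$\Pr[E\cap Z=\emptyset]\leq\delta$ for all $E\in\Hy$, then $\Hy$ has cost at least
$1/\delta$.
\end{lemma}

\begin{proof}
Every set either contains a minimal transversal or misses a hyperedge. Hence these
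probabilities sum to at least one.
\end{proof}

An {\em implicational base} $(X,\Sigma)$ consists of implications $A\to b$ with
$\emptyset\neq A\subseteq X$ and $b\in X$. Its {\em dimension} is the largest size of
a {\em premise} $A$. A set is {\em closed} if it contains $b$ whenever it contains
$A$, for each $A\to b$ in $\Sigma$. The closed sets form a lattice $\La(\Sigma)$ under
inclusion, and $\phi(S)$ is the least closed superset of $S$. In dimension one we have
$\phi(S)=\bigcup_{x\in S}\phi(\{x\})$, and $\La(\Sigma)$ is distributive.
Following~\cite{DN20}, implications $A_1\to b_1,\dots,A_k\to b_k$ are
{\em independent} if $b_i\notin\phi(\bigcup_{j\neq i}A_j)$ for all $i\in[k]$. The
{\em independent-width} of $\Sigma$ is the largest number of independent implications
in $\Sigma$.

For a family $\B$ of closed sets, ${\uparrow}\B$ consists of the closed sets
containing a member of $\B$, and ${\downarrow}\B$ of those contained in a member of
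$\B$. Two antichains $\B^+,\B^-$ of $\La(\Sigma)$ form a {\em dual pair} if every
closed set belongs to exactly one of ${\downarrow}\B^+$ and ${\uparrow}\B^-$. The
{\em size} of the pair is $|\B^+|+|\B^-|$.

\begin{definition}
An {\em encoding} of $\La(\Sigma)$ of {\em length} $|Y|$ is a map
$\psi:\La(\Sigma)\to2^Y$ such that $C\subseteq C'$ implies
$\psi(C)\subseteq\psi(C')$. A hypergraph $\Hy$ on $Y$ {\em simulates} a dual pair
$(\B^+,\B^-)$ {\em through} $\psi$ if, for every closed set $C$,
\[
  \psi(C)\text{ is a transversal of }\Hy\iff C\in{\uparrow}\B^-.
\]
When $Y=X$ and $\psi$ is the identity, we say that $\Hy$ simulates the pair {\em on
the ground set}.
\end{definition}

Since $\psi$ preserves the order, it is enough to check the equivalence on
$\B^+\cup\B^-$, as in the introduction. Note that $\Hy$ simulates a pair on the ground
set if and only if $\B^-=\Min\{\phi(T)\mid T\in Tr(\Hy)\}$. The complementary
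hypergraph always does. We end this section with the upper bound. It is essentially
the case of dimension one of \cite[Corollary~4.6]{DN20}, and we prove it in the form
that we use.

\begin{proposition}\label{prop:upper}
If $(X,\Sigma)$ has dimension one and independent-width $k$, then the complementary
hypergraph $\Hy$ of any dual pair satisfies $|Tr(\Hy)|\leq(|X|+1)^k\cdot|\B^-|$.
\end{proposition}

\begin{proof}
For each $I\in\B^-$, fix a minimal set $J_I$ with $\phi(J_I)=I$. Let $T\in Tr(\Hy)$.
As $\phi(T)\notin{\downarrow}\B^+$, it contains some $I\in\B^-$. Put
$S=T\setminus J_I$. It suffices to show that $|S|\leq k$ and that $I$ and $S$
determine $T$.

For $x\in T$, the set $T\setminus\{x\}$ lies in a member of $\B^+$, and so does its
closure. Hence some $g_x\in J_I$ belongs to $\phi(\{x\})$ but not to
$\phi(T\setminus\{x\})$. If $x\in S$ then $g_x\neq x$, so there is an implication
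$x\to b_x$ with $g_x\in\phi(\{b_x\})$. Thus $b_x\notin\phi(T\setminus\{x\})$. These
$|S|$ implications are independent, and $|S|\leq k$.

No $x\in T$ belongs to $\phi(T\setminus\{x\})$, so
$T\cap J_I\subseteq J_I\setminus\phi(S)$. Conversely, each $g\in J_I\setminus\phi(S)$
belongs to $\phi(\{g'\})$ for some $g'\in T\cap J_I$, and $g=g'$ by minimality of
$J_I$. Therefore $T=S\cup(J_I\setminus\phi(S))$.
\end{proof}

\section{Implicational bases coded by bipartite graphs}\label{sec:graphs}

In the lattices of this section, closed sets correspond to complete bipartite
subgraphs. We orient the edges so that each of these subgraphs is acyclic, and
classify a closed set by the side that contains its sinks. The lower bounds will come
from orientations that are acyclic in this local sense only.

Let $G$ be a bipartite graph with sides $U$ and $V$, and let $N(x)$ denote the
neighborhood of $x$ in $G$. On $X=U\cup V$ we define the base of dimension one
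\[
  \Sigma_G=\{u\to v\mid u\in U,\ v\in V\setminus N(u)\}.
\]
For $P\subseteq U$ and $Q\subseteq V$ we write $\pr{P}{Q}=P\cup(V\setminus Q)$. Every
subset of $X$ has this form. The set $\pr{P}{Q}$ is closed if and only if every vertex
of $P$ is adjacent to every vertex of $Q$. Moreover,
$\pr{P}{Q}\subseteq\pr{P'}{Q'}$ if and only if $P\subseteq P'$ and $Q\supseteq Q'$.

A {\em crown} of size $w$ in $G$ consists of vertices $u_1,\dots,u_w\in U$ and
$v_1,\dots,v_w\in V$ such that $u_iv_j$ is an edge exactly when $i\neq j$. These
vertices are necessarily distinct.

\begin{lemma}\label{lem:crown}
The independent-width of $\Sigma_G$ is the largest size of a crown in $G$.
\end{lemma}

\begin{proof}
The implication $u_i\to v_i$ belongs to $\Sigma_G$ if and only if $u_iv_i$ is not an
edge. Also, $v_i\notin\phi(\{u_j\mid j\neq i\})$ if and only if $v_i$ is adjacent to
every $u_j$ with $j\neq i$.
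\end{proof}

Now let $W\subseteq X$, and let $D$ be an orientation of the induced subgraph $G[W]$.
We write $N_D^+(x)\subseteq W$ for the set of out-neighbors of $x$ in $D$. For
$u\in W\cap U$ and $v\in W\cap V$ we define the closed sets
\[
  I_u=\pr{\{u\}}{N(u)\setminus N_D^+(u)},\qquad
  B_v=\pr{N(v)\setminus N_D^+(v)}{\{v\}},\qquad
  I_0=W\cap V.
\]
Here the neighborhoods $N(u)$ and $N(v)$ are taken in the whole of $G$. We put
\[
  \B^+_D=\Max\{B_v\mid v\in W\cap V\},\qquad
  \B^-_D=\Min\bigl(\{I_0\}\cup\{I_u\mid u\in W\cap U\}\bigr).
\]

\begin{lemma}\label{lem:dual}
If $D$ has no directed $4$-cycle, then $(\B^+_D,\B^-_D)$ is a dual pair of
$\La(\Sigma_G)$ of size at most $|W|+1$.
\end{lemma}

\begin{proof}
Let $C=\pr{P}{Q}$ be closed, and let $D'$ be the subdigraph of $D$ induced by
$(P\cup Q)\cap W$. We have $I_u\subseteq C$ if and only if $u\in P$ and
$Q\cap N_D^+(u)=\emptyset$, that is, if and only if $u$ is a sink of $D'$. Likewise,
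$C\subseteq B_v$ if and only if $v$ is a sink of $D'$. Finally, $I_0\subseteq C$ if
and only if $Q\cap W=\emptyset$.

If $Q\cap W=\emptyset$, then $C$ is in ${\uparrow}\B^-_D$ and not in
${\downarrow}\B^+_D$. Otherwise $D'$ is non-empty, and we must show that exactly one
of its sides contains a sink. Any two vertices on opposite sides of $D'$ are adjacent,
so at most one side does. If neither does, then $D'$ has a directed cycle. A shortest
one $x_1x_2\dots x_\ell$ has $\ell\geq6$. The arc between $x_1$ and $x_4$ then yields
a shorter directed cycle, whichever its direction, a contradiction.
\end{proof}

An oriented bipartite graph is {\em $r$-covered} if every set of at most $r$ vertices
of one side has a common out-neighbor in the other side. The following construction is
from \cite[Lemmas~1 and~2]{ANSV13}, and rests on the tournaments of
Erd\H{o}s~\cite{Erd63}. We repeat it to fix the constant.

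\begin{lemma}[\cite{ANSV13}]\label{lem:ansv}
For every $r\geq1$ there is an $r$-covered oriented bipartite graph $F_r$ with at most
$2^{6r^3}$ vertices and no directed $4$-cycle.
\end{lemma}

\begin{proof}
Let $s=r^2$. In a random tournament on $2^{5s}$ vertices, a given $s$-set has no
common out-neighbor with probability $(1-2^{-s})^{2^{5s}-s}\leq\exp(1-2^{4s})$. There
are at most $2^{5s^2}<\exp(2^{4s}-1)$ such sets, so in some tournament all of them
have a common out-neighbor.

One side of $F_r$ is the vertex set of this tournament, and the other is the family of
its $r$-subsets. There is an arc $(u,S)$ if $u\in S$, and an arc $(S,u)$ if $u$ is a
common out-neighbor of $S$. These two cases exclude each other. A directed cycle
$u,S,u',S'$ would put both $(u,u')$ and $(u',u)$ in the tournament. Any $r$ vertices
of the first side lie in one $r$-subset, and any $r$ vertices of the second side have
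a union of size at most $s$, so $F_r$ is $r$-covered. It has at most
$2^{5s}+2^{5sr}\leq2^{6r^3}$ vertices.
\end{proof}

The {\em $t$-blow-up} of an oriented graph replaces each vertex by a {\em class} of
$t$ copies, and each arc by all arcs from the first class to the second. An oriented
graph with no directed $4$-cycle has no closed directed walk of length four. Hence its
blow-ups and their subgraphs have no directed $4$-cycle either.

\section{Hypergraphs on the ground set}\label{sec:ground}

For a dual pair of linear size, Proposition~\ref{prop:upper} gives a simulation of
cost $O(n^{k+1})$ on a ground set of size $n$. We show that another hypergraph on the
ground set can at best roughly halve this exponent.

\begin{theorem}\label{thm:ground}
Fix $k\geq4$. For every large enough $n$, there are an implicational base of dimension
one, with at most $n$ elements and independent-width at most $k$, and a dual pair of
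size at most $n+1$, such that every hypergraph simulating the pair on the ground set
has cost $\Omega(n^{\lfloor k/2\rfloor})$.
\end{theorem}

\begin{proof}
Let $r=\lfloor k/2\rfloor-1$. We first get rid of large crowns. In the $m$-blow-up of
$F_r$, keep each arc independently with probability $p=m^{-2/(2r+1)}$. Each of the
$O(m^r)$ sets of at most $r$ vertices of one side fails to have a common out-neighbor
with probability at most $(1-p^r)^m\leq\exp(-m^{1/(2r+1)})$. The expected number of
crowns of size $w=2r+3$ in the underlying graph is
\[
  O\bigl(m^{2w}p^{w(w-1)}\bigr)=O\bigl(m^{-2w/(2r+1)}\bigr).
\]
Taking $m$ large, we obtain an $r$-covered oriented bipartite graph $F$, depending on
$k$ only, with no directed $4$-cycle and no crown of size more than $2r+2\leq k$.

Let $D$ be the $t$-blow-up of $F$, where $t=\lfloor n/|V(F)|\rfloor$. Let $G$ be its
underlying graph, and $W=X$. Adjacency in $G$ depends only on the classes, so a crown
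of $G$ gives a crown of the same size in $F$. By Lemmas~\ref{lem:crown}
and~\ref{lem:dual}, $\Sigma_G$ has independent-width at most $k$, and
$(\B^+_D,\B^-_D)$ is a dual pair of size at most $n+1$.

Let $\Hy$ simulate this pair on the ground set. Form a set $R$ by choosing one vertex
in each class, uniformly and independently, and let $Z=\pr{R\cap U}{R\cap V}$. We
stress that $Z$ is not required to be closed. As $F$ is $r$-covered, any set of at
most $r$ vertices of one side of $D$ has a common out-neighbor in $R$.

Let $T\in Tr(\Hy)$ be included in $Z$ for some choice of $R$. Suppose that
$|T\cap U|\leq r$, and let $v\in R\cap V$ be a common out-neighbor of $T\cap U$. Then
$v\notin T$ and $T\cap U\subseteq N(v)\setminus N^+_D(v)$. Thus $T\subseteq B_v$,
although $B_v$ is not a transversal. Hence $|T\cap U|\geq r+1$, and
\[
  \Pr[T\subseteq Z]\leq\Pr[T\cap U\subseteq R]\leq t^{-(r+1)}.
\]
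Similarly, let $E\in\Hy$ be disjoint from $Z$ for some choice of $R$. If
$|E\cap V|\leq r$, then a common out-neighbor $u\in R\cap U$ of $E\cap V$ satisfies
$E\cap I_u=\emptyset$, although $I_u$ is a transversal. Hence $|E\cap V|\geq r+1$, and
$\Pr[E\cap Z=\emptyset]\leq\Pr[E\cap V\subseteq R]\leq t^{-(r+1)}$. By
Lemma~\ref{lem:fk}, the cost of $\Hy$ is at least
$t^{r+1}=\Omega(n^{\lfloor k/2\rfloor})$.
\end{proof}

In dimension two, bounded independent-width no longer guarantees a simulation of
polynomial cost on the ground set.

\begin{proposition}\label{prop:two}
For every $m\geq2$, there are an implicational base of dimension two and
independent-width one on $m^2+m+1$ elements, and a dual pair of size $2m+1$, such that
every hypergraph simulating the pair on the ground set has cost at least $2^m$.
\end{proposition}

\begin{proof}
Let $X$ consist of a grid $\{x_{ij}\mid i,j\in[m]\}$ and of the set
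$K=\{z_1,\dots,z_{m+1}\}$. For $i,i',j,j'\in[m]$ with $i\neq i'$, take the
implications
\[
  x_{ij}\,x_{i'j'}\to z_1,\qquad z_j\,x_{ij}\to z_{j+1},\qquad z_{j+1}\to z_j.
\]
If two implications have conclusions $z_h$ and $z_{h'}$ with $h\leq h'$, then $z_h$ is
in the closure of the premise of the second. So the independent-width is one.

Let $\B^-$ consist of $K$ and the $m$ rows of the grid. Let
$\B^+=\{B_1,\dots,B_m\}$, where $B_j$ is obtained from $X$ by removing column $j$ and
$z_{j+1},\dots,z_{m+1}$. These are antichains of closed sets, and no $B_j$ contains a
member of $\B^-$. A closed set disjoint from $K$ lies in a row, so it is that row or
lies in some $B_j$. Any other closed set $C$ satisfies $C\cap K=\{z_1,\dots,z_j\}$ for
some $j$. Either $j=m+1$ and $K\subseteq C$, or $C$ avoids column $j$ and
$C\subseteq B_j$. Hence the pair is dual.

In a hypergraph simulating it on the ground set, every hyperedge meets all rows, and
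every transversal included in the grid meets all columns. Lemma~\ref{lem:fk} applies
with $\delta=2^{-m}$ to a uniformly random subset of the grid.
\end{proof}

In particular, the complementary hypergraph of this pair has at least $2^m-m$ minimal
transversals. The inequality $|Tr(\Hy)|\leq|\Sigma|^k\cdot|\B^-|$ of
\cite[Corollary~4.6]{DN20} therefore fails in dimension two.

\section{Hypergraphs on arbitrary encodings}\label{sec:enc}

No single dual pair is hard for all encodings, since one coordinate may describe it.
We thus build a graph $G$ in which many sets $W$ carry a hard pair, and choose $W$ at
random once the encoding is fixed. We also add sparse random edges to $G$. They will
not appear inside $W$, so they create no directed cycle there. The encoding, however,
does not know $W$, and has to preserve the order on the closed sets that these edges
create. As a result, every coordinate will be of little use for the chosen pair.

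In what follows, $r\geq1$ and $m\geq\max(m_0,2^{6r^3})$ are integers, where $m_0$ is a
sufficiently large absolute constant. In particular $r\leq\log m$, and all estimates
below are uniform in $r$. We put
\[
  a=m^{21}\qquad\text{and}\qquad d=m^7.
\]
Let $F$ be the $m^{26}$-blow-up of $F_r$, with sides $U$ and $V$, and let
$X=U\cup V$. Then $|X|\leq m^{27}$. A pair $uv$ with $u\in U$ and $v\in V$ is
{\em regular} if $F$ has an arc between $u$ and $v$. Given a bipartite graph $G$ with
sides $U$ and $V$, we say that $W\subseteq X$ is {\em good} if the following hold.
\begin{itemize}
\item[(W1)] $|W|\leq d$.
\item[(W2)] All edges of $G[W]$ are regular.
\item[(W3)] Orient the regular edges of $G[W]$ as in $F$. Then every set of at most
$r$ vertices of one side of $W$ has at least $m^3$ common out-neighbors in the other
side of $W$.
\end{itemize}
A {\em random set} $W$ is obtained by selecting each element of $X$ independently with
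probability $1/a$.

\begin{lemma}\label{lem:graph}
There is a bipartite graph $G$ with sides $U$ and $V$ such that
\begin{itemize}
\item[\rm(G1)] $G$ has no crown of size $56r$;
\item[\rm(G2)] any $a$ vertices of $U$ and $a$ vertices of $V$ span more than $2ad$
edges;
\item[\rm(G3)] a random set $W$ is good with probability at least $1/2$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose the edges independently: a regular pair with probability $p=m^{-1/r}$, and any
other pair of $U\times V$ with probability $m^{-13}\leq p$. We show that each property
fails with probability $O(1/m)$.

For $w=56r$, the expected number of crowns of size $w$ is at most
\[
  |X|^{2w}p^{w(w-1)}\leq m^{w(54-(w-1)/r)}\leq m^{-w}.
\]
This settles (G1).

The number of edges between $a$ given vertices of $U$ and $a$ given vertices of $V$
has mean at least $a^2m^{-13}=am^8\geq4ad$. It is thus at most $2ad$ with probability
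at most $\exp(-am^8/8)$. There are at most $m^{54a}$ choices for the vertices, which
settles (G2).

For (G3), draw $G$ and $W$ independently. The expected size of $W$ is at most $m^6$,
so (W1) fails with probability at most $1/m$. The expected number of non-regular edges
in $G[W]$ is at most $|X|^2a^{-2}m^{-13}\leq1/m$, which bounds the probability that
(W2) fails. Now fix a side of $X$ and a set $S$ of at most $r$ of its vertices. As
$F_r$ is $r$-covered, some class on the other side consists of common out-neighbors of
$S$ in $F$. Each of its $m^{26}$ vertices belongs to $W$ and is adjacent in $G$ to all
of $S$ with probability at least $p^r/a=m^{-22}$, independently of the others. Fewer
than $m^3$ of them do so with probability at most $\exp(-m^4/8)$. There are at most
$2(m^{27}+1)^r$ choices for the side and $S$, so (W3) fails with probability at most
$1/m$.

Altogether, $W$ fails to be good with probability at most $3/m$ over the choice of
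both $G$ and $W$. By Markov's inequality, $G$ violates (G3) with probability at most
$6/m$.
\end{proof}

From now on we fix such a graph $G$, and then an encoding
$\psi:\La(\Sigma_G)\to2^Y$ with $|Y|\leq2^m$. To a good set $W$ we associate the
orientation $D$ of $G[W]$ inherited from $F$. It has no directed $4$-cycle, so
Lemma~\ref{lem:dual} provides the dual pair $(\B^+_D,\B^-_D)$. For a coordinate
$y\in Y$, let
\[
  U_y=\{u\in W\cap U\mid y\in\psi(I_u)\},\qquad
  V_y=\{v\in W\cap V\mid y\notin\psi(B_v)\}.
\]
Thus $y$ witnesses that $I_u\not\subseteq B_v$ for the pairs $(u,v)$ in
$U_y\times V_y$. The next lemma is the key step. It restricts these sets for all
coordinates at once.

\begin{lemma}\label{lem:hide}
There is a good set $W$ such that, for every $y\in Y$,
\begin{itemize}
\item[\rm(i)] $|U_y|<m$ or $|V_y|<m$;
\item[\rm(ii)] every vertex of $U_y\cup V_y$ has fewer than $m$ out-neighbors in
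$U_y\cup V_y$ in the digraph $D$.
\end{itemize}
\end{lemma}

\begin{proof}
Each $y\in Y$ defines an orientation of the whole of $G$, which does not depend on
$W$. For an edge $uv$ with $u\in U$ and $v\in V$, the set
$C_{uv}=\pr{\{u\}}{\{v\}}$ is closed. Direct the edge from $v$ to $u$ if
$y\in\psi(C_{uv})$, and from $u$ to $v$ otherwise. Let $N_y^+(x)$ be the set of
out-neighbors of $x$ in this orientation, and let
\[
  L_y=\{x\in X\mid |N^+_y(x)|\leq d\}.
\]
Any $2a$ vertices of $L_y$ span at most $2ad$ edges. By (G2), one of $L_y\cap U$ and
$L_y\cap V$ has fewer than $a$ elements. Call it $S_y$.

Consider the sets $S_y$ for $y\in Y$, together with the sets $N_y^+(x)$ for $y\in Y$
and $x\in L_y$. There are at most $2^m(m^{27}+1)$ of them, and each has size at most
$a$. A random set $W$ contains at least $m$ elements of a given one with probability
at most $\binom{a}{m}a^{-m}\leq1/m!$. Since $2^m(m^{27}+1)/m!<1/2$, by (G3) there is a
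good set $W$ that contains fewer than $m$ elements of each. We fix this $W$.

We claim that
\begin{equation}\label{eq:incl}
  N_y^+(x)\subseteq N_D^+(x)\qquad\text{for all }y\in Y\text{ and }x\in U_y\cup V_y.
\end{equation}
Let $u\in U_y$ and $v\in N(u)\setminus N_D^+(u)$. Then $I_u\subseteq C_{uv}$. As
$y\in\psi(I_u)$ we get $y\in\psi(C_{uv})$, and so $v\notin N_y^+(u)$. Now let
$v\in V_y$ and $u\in N(v)\setminus N_D^+(v)$. Then $C_{uv}\subseteq B_v$. As
$y\notin\psi(B_v)$ we get $y\notin\psi(C_{uv})$, and so $u\notin N_y^+(v)$. This
proves~\eqref{eq:incl}.

Since $N_D^+(x)\subseteq W$, it follows from~\eqref{eq:incl} and (W1) that
$U_y\cup V_y\subseteq L_y$. Hence one of $U_y$ and $V_y$ is included in $S_y\cap W$,
which gives (i).

For (ii), let $(x,x')$ be an arc of $D$ with both ends in $U_y\cup V_y$. Then
$x\notin N^+_D(x')$, so $x\notin N_y^+(x')$ by~\eqref{eq:incl}. As $xx'$ is an edge of
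$G$, this means that $x'\in N_y^+(x)\cap W$. The latter set has fewer than $m$
elements because $x\in L_y$.
\end{proof}

\begin{lemma}\label{lem:cost}
Let $W$ be as in Lemma~\ref{lem:hide}. Then every hypergraph $\Hy$ that simulates
$(\B^+_D,\B^-_D)$ through $\psi$ has cost at least $m^{r+1}$.
\end{lemma}

\begin{proof}
No transversal of $\Hy$ is included in a set $\psi(B_v)$, and every hyperedge meets
every set $\psi(I_u)$. In other words, for all $T\in Tr(\Hy)$ and $E\in\Hy$,
\begin{equation}\label{eq:cover}
  \bigcup_{y\in T}V_y=W\cap V\qquad\text{and}\qquad\bigcup_{y\in E}U_y=W\cap U.
\end{equation}
We split $Y$ into four parts. We draw $Z\subseteq Y$ by selecting the coordinates
independently, with a probability that depends on their part.
\begin{center}
\begin{tabular}{lll}
Part & Condition on $y$ & $\Pr[y\in Z]$\\ \hline
$Y_0$ & $U_y=\emptyset$ & $0$\\
$Y_1$ & $U_y\neq\emptyset$ and $V_y=\emptyset$ & $1$\\
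$Y_U$ & $U_y,V_y\neq\emptyset$ and $|U_y|<m$ & $1/m$\\
$Y_V$ & $U_y,V_y\neq\emptyset$ and $|U_y|\geq m$ & $1-1/m$
\end{tabular}
\end{center}
By (i), we have $|V_y|<m$ for $y\in Y_V$. We check the hypotheses of
Lemma~\ref{lem:fk} for $\delta=m^{-(r+1)}$.

Let $T\in Tr(\Hy)$. If $T$ meets $Y_0$, or if $|T\cap Y_U|>r$, then
$\Pr[T\subseteq Z]\leq\delta$. Assume that neither holds, and choose a vertex
$u_y\in U_y$ for each $y\in T\cap Y_U$. By (W3), the set $Q\subseteq W\cap V$ of
common out-neighbors of these vertices has size at least $m^3$. By~\eqref{eq:cover},
it is covered by the sets $V_y$ with $y\in T$. Such a set is empty if $y\in Y_1$. It
has fewer than $m$ elements if $y\in Y_V$. If $y\in Y_U$, it has fewer than $m$
elements in $Q$, by (ii) applied to $u_y$. Consequently $|T\cap Y_V|\geq m^2-r$, and
\[
  \Pr[T\subseteq Z]\leq(1-1/m)^{m^2-r}\leq\exp(1-m)\leq\delta.
\]

Let $E\in\Hy$. If $E$ meets $Y_1$, or if $|E\cap Y_V|>r$, then
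$\Pr[E\cap Z=\emptyset]\leq\delta$. Otherwise choose $v_y\in V_y$ for each
$y\in E\cap Y_V$, and let $P\subseteq W\cap U$ be the set of common out-neighbors of
these vertices. Again $|P|\geq m^3$, and $P$ is covered by the sets $U_y$ with
$y\in E$. Such a set is empty if $y\in Y_0$, has fewer than $m$ elements if
$y\in Y_U$, and has fewer than $m$ elements in $P$ if $y\in Y_V$, by (ii) applied to
$v_y$. Hence $|E\cap Y_U|\geq m^2-r$, and
$\Pr[E\cap Z=\emptyset]\leq(1-1/m)^{m^2-r}\leq\delta$.
\end{proof}

By Lemma~\ref{lem:crown} and (G1), the base $\Sigma_G$ has independent-width less than
$56r$. By Lemma~\ref{lem:dual} and (W1), the pair $(\B^+_D,\B^-_D)$ has size at most
$m^7+1$. We have proved the following.

\begin{theorem}\label{thm:param}
There is a constant $m_0$ such that, for all integers $r\geq1$ and
$m\geq\max(m_0,2^{6r^3})$, some implicational base of dimension one, with at most
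$m^{27}$ elements and independent-width less than $56r$, has the following property.
For every encoding $\psi$ of its lattice of length at most $2^m$, there is a dual pair
of size at most $m^7+1$ such that every hypergraph simulating it through $\psi$ has
cost at least $m^{r+1}$.
\end{theorem}

To deduce Theorem~\ref{thm:main}, let $k_0\leq k\leq(\log n)^{1/3}$, and take
$r=\lfloor k/56\rfloor$ and $m=\lfloor n^{1/27}\rfloor$. As $n\geq2^{k_0^3}$, for
$k_0$ large enough we have $r\geq15$ and $m\geq\max(m_0,n^{1/28})$. Moreover
$6r^3\leq6(\log n)/56^3\leq\log m$. So Theorem~\ref{thm:param} applies to every
encoding of length at most $2^{n^{1/28}}$. The resulting pair has size at most
$m^8\leq n$, and the cost of any simulation exceeds this size by a factor of at least
\[
  m^{r-7}\geq m^{(r+1)/2}\geq m^{k/112}\geq n^{k/3136}.
\]
Theorem~\ref{thm:main} follows with $\varepsilon=1/3136$. We did not try to optimize
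the constants.

\section{Conclusion and future work}\label{sec:concl}

We studied the reductions to hypergraph dualization that go through an
order-preserving encoding of length at most $2^{n^\varepsilon}$, chosen from the
lattice alone. For implicational bases of dimension one and independent-width at most
$k$, with $k_0\leq k\leq(\log n)^{1/3}$, the best of them loses a factor
$n^{\Theta(k)}$ in the worst case. Up to the constant in the exponent, this is already
achieved by the complementary hypergraph of Defrain and Nourine.

Several questions remain. Without a bound on the independent-width, our lower bound is
$2^{\Omega(\log^{4/3}n)}$. Can every dual pair of a distributive lattice be simulated
on the ground set at quasi-polynomial cost? Can this be done at polynomial cost in
products of chains? For fixed $k$, it would also be interesting to close the gap
between Proposition~\ref{prop:upper} and Theorem~\ref{thm:ground}.

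Finally, our results do not exclude every polynomial reduction from the dualization in
distributive lattices to hypergraph dualization. They say nothing about maps that
discard comparabilities, such as the poset reflections of~\cite{NP14}, about new
coordinates computed from the antichain, or about algorithms that dualize several
hypergraphs. A polynomial reduction, if there is one, has to leave the framework
considered here.

\begin{thebibliography}{ANSV13}

\bibitem[ANSV13]{ANSV13}
Y.~Anbalagan, S.~Norin, R.~Savani, and A.~Vetta.
Polylogarithmic supports are required for approximate well-supported Nash equilibria
below 2/3. arXiv:1309.7258, 2013.

\bibitem[ANV24]{ANV24}
K.~Adaricheva, L.~Nourine, and S.~Vilmin.
Computing the $D$-base and $D$-relation in finite closure systems.
arXiv:2404.07037, 2024.

\bibitem[BK17]{BK17}
M.~A. Babin and S.~O. Kuznetsov.
Dualization in lattices given by ordered sets of irreducibles.
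{\em Theoretical Computer Science}, 658:316--326, 2017.

\bibitem[DN20]{DN20}
O.~Defrain and L.~Nourine.
Dualization in lattices given by implicational bases.
arXiv:1901.07503, version of February 2020.

\bibitem[DNU19]{DNU19}
O.~Defrain, L.~Nourine, and T.~Uno.
On the dualization in distributive lattices and related problems.
arXiv:1902.07004, 2019.

\bibitem[Elb22]{Elb22}
K.~Elbassioni.
On dualization over distributive lattices.
{\em Discrete Mathematics \& Theoretical Computer Science}, 24(2), 2022.
arXiv:2006.15337.

\bibitem[Elb26]{Elb26}
K.~Elbassioni.
Unconditional lower bounds for the Fredman--Khachiyan (and other) algorithms for
monotone Boolean duality testing. arXiv:2610.34474, 2026.

\bibitem[Erd63]{Erd63}
P.~Erd\H{o}s.
On a problem in graph theory.
{\em The Mathematical Gazette}, 47:220--223, 1963.

\bibitem[FK96]{FK96}
M.~L. Fredman and L.~Khachiyan.
On the complexity of dualization of monotone disjunctive normal forms.
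{\em Journal of Algorithms}, 21(3):618--628, 1996.

\bibitem[KKW26]{KKW26}
Y.~Kobayashi, K.~Kurita, and K.~Wasa.
An ETH-based quasipolynomial lower bound for Dualization.
arXiv:2610.11473, 2026.

\bibitem[NP14]{NP14}
L.~Nourine and J.-M. Petit.
Dualization on partially ordered sets: Preliminary results.
In {\em International Workshop on Information Search, Integration, and
Personalization}, pages 23--34. Springer, 2014.

\bibitem[Pre26]{Pre26}
Monotone Boolean duality testing in $N^{O(\sqrt{\log N/\log\log N})}$ time.
Preprint, arXiv:2612.11633, 2026.

\end{thebibliography}

\end{document}
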